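\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ff}{\mathsf{f}}
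\newcommand{\sg}{\mathsf{g}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\px}{\partial_x}
\newcommand{\pxx}{\partial^2_{xx}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Global well-posedness of monotone mean field games\\ with controlled common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games on the torus in which each player chooses a drift, a total covariance and an exposure to the common noise from a compact convex set. We assume uniformly nondegenerate idiosyncratic noise, a Lagrangian that is strongly convex in these three coefficients, additive Lasry--Lions monotone couplings, costs of class $C^2$ in the state, and a $W^{1,1}$ initial density. In every dimension and on every horizon, we prove that there is exactly one equilibrium and that it is strong. It is given by the unique solution, in a Sobolev class, of a fully nonlinear forward-backward system of stochastic PDEs. For more regular couplings, approximate open-loop Nash equilibria of the $N$-player game converge to it at an explicit rate. No convexity in the state is required. The proofs rest on a stability estimate for the control problem of a single player: any two $\delta$-optimal trajectories are within $O(\sqrt\delta)$ of each other in probability.
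\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns mean field games in which the players choose their own exposure to the common noise. Such games contain a feedback loop that is absent when only the drift is controlled. The optimal exposure depends on the martingale part of the value function. That martingale part comes from the fluctuations of the population, which are set at the same instant by the exposures that the players choose.

Cerenzia--Palmer \cite{CP} wrote down the resulting stochastic HJB equation and its lifted functional form. They solved a one-dimensional linear-quadratic example, where the loop reduces to a scalar linear equation, and they pointed out the lack of a well-posedness theory. We supply such a theory in the monotone regime of Lasry--Lions \cite{LL}.

We work on the torus $\TT^d$. A player chooses the drift $b$, the total covariance $a$ and the common noise coefficient $\gamma$ of her state from a fixed compact convex set, on which the idiosyncratic covariance $a-\gamma\gamma^\top$ is uniformly positive. The Lagrangian is strongly convex in $(b,a,\gamma)$. The population enters through additive, nonlocal, monotone couplings $f$ and $g$. All costs are $C^2$ in the state, and the initial density belongs to $W^{1,1}$. Under these assumptions we prove the following, in every dimension and for every horizon.
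\begin{itemize}
\item The game has an equilibrium whose measure flow is adapted to the common noise and whose control is adapted to the player's initial state and noises. There is no other equilibrium, even on larger probability spaces (Theorem \ref{thm:game}).
\item The associated forward-backward system has exactly one solution with a semiconcave Sobolev value function and a population of finite Fisher information, in the sense of Definitions \ref{def:flow} and \ref{def:field}. This solution gives the equilibrium in feedback form (Theorem \ref{thm:system}).
\item For more regular couplings, every open-loop $\eps$-Nash equilibrium of the $N$-player game is within order $(\eps+N^{-1/2})^{1/2}$ of the mean field equilibrium, in probability and on average over the players. The order improves to $(\eps+N^{-1})^{1/2}$ for cocoercive couplings (Theorem \ref{thm:N}).
\end{itemize}
Neither strict monotonicity nor convexity in the state is assumed in the first two results.

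When the common noise is not controlled, the monotone theory is well developed. See Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}, Carmona--Delarue--Lacker \cite{CDL}, Carmona--Delarue \cite{CD} and Cardaliaguet--Seeger--Souganidis \cite{CSS}. Games with controlled volatility and no common noise are treated by Chowdhury--Jakobsen--Krupski \cite{CJK}. Mou--Zhang--Zhou \cite{MZZ} solve the master equation with volatility control on short horizons, assuming that the common noise coefficient does not depend on the control.

For controlled common noise, the closest results that we know are of two kinds. Barrasso--Touzi \cite{BT} construct weak relaxed equilibria by compactness. Jackson--Tangpi \cite{JT} obtain well-posedness and convergence rates under displacement monotonicity, which requires convexity in the state; see also Bayraktar--Horikawa \cite{BH} for extended games. We are not aware of a global well-posedness result for controlled common noise under Lasry--Lions monotonicity alone.

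\subsection*{Conceptual Overview}

The optimal feedback depends on second derivatives of the value function. The costs, however, involve the unknown measure flow, and so are a priori only measurable functions of the common noise. No continuity of the feedback is available. This matters because a diffusion with measurable coefficients can fail to be unique even in law \cite{Nad}. We extract the missing regularity from optimality itself.

Take a $\delta$-optimal control and translate the whole trajectory by an independent random vector of size $\sqrt\delta$. The translated trajectory is still $O(\delta)$-optimal. Strong convexity then forces the control to be within $O(\sqrt\delta)$ of a function $c_t$ of the translated state and the common noise. Since the control does not see the translation, $c_t$ cannot vary quickly. Writing $\rho_t$ for the conditional density of the translated state, we find
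\[
\EE\int_0^T\!\!\int |\px c_t|^2\rho_t\,dx\,dt\le C,
\qquad\text{and then}\qquad
\EE\int_0^T\!\!\int \frac{|\px\rho_t|^2}{\rho_t}\,dx\,dt\le C
\]
by an entropy computation. The constants do not depend on $\delta$. Together, these bounds make $c_t$ Lipschitz with a variable constant that is square integrable against $\rho$.

We apply this to the fair mixture of two $\delta$-optimal controls. Both controls are then close to the same feedback, and both trajectories spend little time where its Lipschitz constant is large. It follows that the trajectories stay together. In particular, minimizing sequences converge on the original probability space. This replaces the passage to a limit in law that usually produces only weak equilibria.

\subsection*{Reader's Guide}

The system that we solve is
\begin{equation}\label{sys}
\begin{cases}
du_t=-\big[F(x,Y_t)+f(x,m_t)\big]dt+v_t\cdot dW^0_t, & u_T=g(\cdot,m_T),\\[2pt]
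dm_t=\big[\tfrac12\sum_{i,j}\partial_{ij}(a^{ij}_tm_t)-\dv(b_tm_t)\big]dt-\dv(m_t\gamma_t\,dW^0_t), & m|_{t=0}=m_0,\\[2pt]
(b_t,a_t,\gamma_t)=\alpha^*(x,Y_t),\qquad Y_t=\big(\px u_t,\tfrac12\pxx u_t,\px v_t\big),
\end{cases}
\end{equation}
where the Hamiltonian $F$ and its minimizer $\alpha^*$ are defined in \eqref{F}. Sections \ref{sec:not} and \ref{sec:prob} fix the notation and state the problems. Section \ref{sec:control} proves the stability estimate, which is the core of the paper. Section \ref{sec:game} solves the game, Section \ref{sec:system} solves \eqref{sys}, and Section \ref{sec:N} treats $N$ players. The facts needed about the backward equation alone are proved in Appendix \ref{app}. Sections \ref{sec:game} and \ref{sec:N} do not depend on Section \ref{sec:system} or on the appendix.

\section{Notation and technical preliminaries}\label{sec:not}

Functions on $\TT^d=\R^d/\mathbb Z^d$ are identified with periodic functions, and spatial integrals are over $\TT^d$ unless stated otherwise. State processes take values in $\R^d$. When we take the law of a state, or condition on it, we mean its image in $\TT^d$. The set $\cP$ of probability measures on $\TT^d$ carries the weak topology, which is also the topology induced by $H^{-k}(\TT^d)$ for any $k>d/2$.

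\subsection*{Controls and standing assumptions}

A \emph{setting} is a filtered probability space $(\Omega,\cF,\FF,\PP)$ satisfying the usual conditions, with an $\FF$-Brownian motion $(W,W^0)$ in $\R^d\times\R^{d_0}$ and an $\cF_0$-measurable $\xi\in[0,1)^d$ of density $m_0$. We freely enlarge $\cF_0$ by independent random variables. The augmented filtration of $W^0$ is denoted $\FF^0$.

Control values are triples $\alpha=(b,a,\gamma)\in\R^d\times\mathbb S^d\times\R^{d\times d_0}$, with the Euclidean inner product. Fix $T,\lambda,\kappa,K>0$. We assume throughout:
\begin{itemize}
\item[(A1)] $\bbA$ is a nonempty compact convex set of triples, and $a-\gamma\gamma^\top\ge\lambda I$ on $\bbA$.
\item[(A2)] $L:\TT^d\times\bbA\to\R$ is continuous, $\|L(\cdot,\alpha)\|_{C^2}\le K$, and $L(x,\cdot)-\frac\kappa2|\cdot|^2$ is convex.
\item[(A3)] $m_0$ is a probability density in $W^{1,1}(\TT^d)$.
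\item[(A4)] $f,g:\TT^d\times\cP\to\R$ are continuous, with $\|f(\cdot,\mu)\|_{C^2},\|g(\cdot,\mu)\|_{C^2}\le K$.
\item[(A5)] For $h\in\{f,g\}$ and $\mu,\mu'\in\cP$, we have $\int (h(x,\mu)-h(x,\mu'))\,(\mu-\mu')(dx)\ge0$.
\end{itemize}
Unless stated otherwise, constants $C$ depend only on $d,d_0,T,\bbA,\lambda,\kappa,K$ and $\|m_0\|_{W^{1,1}}$.

The map $\sigma(\alpha):=(a-\gamma\gamma^\top)^{1/2}$ is Lipschitz on $\bbA$. For some $c_0>0$,
\begin{equation}\label{ell}
p\cdot ap+2p\cdot\gamma q+|q|^2=|\sigma(\alpha) p|^2+|\gamma^\top p+q|^2\ge c_0(|p|^2+|q|^2),\qquad \alpha\in\bbA .
\end{equation}
A \emph{control} is an $\FF$-progressive $\bbA$-valued process $\alpha_t=(b_t,a_t,\gamma_t)$. Its state is
\begin{equation}\label{state}
dX_t=b_t\,dt+\sigma(\alpha_t)\,dW_t+\gamma_t\,dW^0_t,\qquad X_0=\xi .
\end{equation}
A control is \emph{strong} if it is progressive for the augmented filtration of $(\xi,W,W^0)$. It is then a function of $(\xi,W,W^0)$ and can be used in any setting. For two controls in the same setting, put
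\[
\sd(\alpha,\alpha')^2:=\sup_{t\le T}|X_t-X'_t|^2+\int_0^T|\alpha_t-\alpha'_t|^2dt .
\]
For a triple $Y$, define
\begin{equation}\label{F}
F(x,Y):=\min_{\alpha\in\bbA}\{\alpha\cdot Y+L(x,\alpha)\},
\end{equation}
and let $\alpha^*(x,Y)$ be the minimizer. The function $F$ is concave in $Y$ and globally Lipschitz. By (A2),
\begin{equation}\label{Gamma}
\Gamma(x,Y,\alpha):=\alpha\cdot Y+L(x,\alpha)-F(x,Y)\ge\tfrac\kappa2|\alpha-\alpha^*(x,Y)|^2 .
\end{equation}

\subsection*{Flows, mollification and Sobolev fields}

\begin{defn}\label{def:flow}
A \emph{flow} $(m,c)$ consists of a continuous $\FF^0$-adapted $\cP$-valued process $m$ and an $\FF^0$-progressive $\bbA$-valued field $c_t(x)=(b_t,a_t,\gamma_t)(x)$ that satisfy the second equation of \eqref{sys} in the sense of distributions, with any initial condition. It is \emph{regular} if $m_t$ and $c_tm_t$ have $W^{1,1}$ densities for a.e.\ $(t,\omega)$ and its Fisher information
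\[
\cI(m,c):=\EE\int_0^T\!\!\int\frac{|\px m_t|^2+|\px(c_tm_t)|^2}{m_t}\,dx\,dt
\]
is finite, with $0/0=0$. It is \emph{smooth} if $m$, $1/m$, $c$ and each of their $x$-derivatives are bounded.
\end{defn}

Every control generates a flow through $m_t=\cL(X_t\mid\cF^0_t)$ and $c_t(X_t)=\EE[\alpha_t\mid\cF_t^0,X_t]$. To see this, apply It\^o's formula to a test function and project onto $\FF^0$.

Let $Z$ have density on $\R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$. We take $Z$ to be $\cF_0$-measurable and independent of everything else. Let $\eta_\eps$ be the density of $\eps Z$ on $\TT^d$. It is smooth and positive, and
\begin{equation}\label{kernel}
|\px\eta_\eps|\le\eta_\eps/\eps .
\end{equation}
The \emph{$\eps$-mollification} of a flow is $\rho=m*\eta_\eps$, $c^\eps=((cm)*\eta_\eps)/\rho$. It is a smooth flow, since $\bbA$ is convex. For the flow of a control,
\begin{equation}\label{moll}
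\rho_t(x)=\EE[\eta_\eps(x-X_t)\mid\cF^0_t],\qquad \rho_t(x)c^\eps_t(x)=\EE[\alpha_t\,\eta_\eps(x-X_t)\mid\cF^0_t].
\end{equation}
Thus $\rho_t$ is the conditional density of $X_t+\eps Z$, and $c_t^\eps(X_t+\eps Z)=\EE[\alpha_t\mid\cF^0_t,X_t+\eps Z]$.

\begin{defn}\label{def:field}
A \emph{Sobolev field} is a triple $(u,v,\beta)$ of $\FF^0$-progressive fields such that:
\begin{itemize}
\item $u$ is continuous in $(t,x)$, and is bounded, Lipschitz in $x$ and semiconcave in $x$ with deterministic constants;
\item $v$, $\beta$ and $Y:=(\px u,\frac12\pxx u,\px v)$ belong to $L^2(\Omega\times[0,T]\times\TT^d)$, where $(\px v)_{il}=\partial_iv^l$;
\item $du_t=-\beta_t\,dt+v_t\cdot dW^0_t$ in $L^2(\TT^d)$.
\end{itemize}
\end{defn}

\section{Problem formulations}\label{sec:prob}

{\bf Problem A: } Our first problem is that of one player facing \emph{random costs}. These are an $\FF^0$-progressive field $\ff_t(x)$ and an $\cF^0_T$-measurable field $\sg(x)$, both of $C^2$ norm at most $K$. No regularity in $(t,\omega)$ is assumed. The player must
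\[
\text{minimize}\qquad J(\alpha):=\EE\Big[\int_0^T\big(L(X_t,\alpha_t)+\ff_t(X_t)\big)dt+\sg(X_T)\Big]
\]
over all controls. We sometimes start at a time $t_0>0$, with the obvious changes. The cost of a flow is
\[
\cJ(m,c):=\EE\Big[\int_0^T\!\!\int\big(L(x,c_t)+\ff_t\big)\,dm_t\,dt+\int\sg\,dm_T\Big].
\]
By Jensen's inequality and Taylor's formula,
\begin{equation}\label{jensen}
\cJ(m,c)\le J(\alpha)\ \text{ for the flow of }\alpha,\qquad \cJ(\rho,c^\eps)\le\cJ(m,c)+C\eps^2\ \text{ for every flow}.
\end{equation}
A \emph{Sobolev solution} of the stochastic HJB equation is a pair $(u,v)$ that forms a Sobolev field with
\begin{equation}\label{hjb}
\beta=F(x,Y)+\ff\quad\text{a.e.},\qquad u_T=\sg .
\end{equation}

\medskip
{\bf Problem B: } Next is the mean field game. For a $\cP$-valued process $\mu$, write $J(\alpha;\mu)$ for the cost above with $\ff_t=f(\cdot,\mu_t)$ and $\sg=g(\cdot,\mu_T)$. An \emph{equilibrium} consists of a setting, a control $\alpha$ and a filtration $\FF^0\subset\mathbb G\subset\FF$ such that
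\begin{itemize}
\item $\mathcal G_T$ is independent of $(\xi,W)$;
\item $\alpha$ minimizes $J(\cdot\,;\mu)$ over all controls, where $\mu_t=\cL(X_t\mid\mathcal G_t)$.
\end{itemize}
As in \cite{CDL}, this allows $\mu$ to carry randomness beyond $W^0$. The equilibrium is \emph{strong} if $\mathbb G=\FF^0$ and $\alpha$ is strong.

A \emph{solution of \eqref{sys}} is a triple $(u,v,m)$ such that $(u,v)$ is a Sobolev solution of \eqref{hjb} with $\ff_t=f(\cdot,m_t)$, $\sg=g(\cdot,m_T)$, and $(m,\alpha^*(\cdot,Y))$ is a regular flow starting from $m_0$.

\medskip
{\bf Problem C: } Finally, consider $N$ players. Let $(W^0,W^1,\dots,W^N)$ be an $\FF$-Brownian motion, and let $\xi^1,\dots,\xi^N$ be independent and $\cF_0$-measurable with density $m_0$. Player $i$ picks any $\FF$-progressive control $\alpha^i$. Her state $X^i$ solves \eqref{state} with $(\xi^i,W^i,W^0)$, and she pays $J(\alpha^i;\mu^N)$, where $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$. A profile is an \emph{open-loop $\eps$-Nash equilibrium} if no player can gain more than $\eps$ by changing her control while the other control processes stay fixed.

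\section{A control problem with random costs}\label{sec:control}

We first construct the value function. For costs that depend on finitely many values of the noise, the lifted equation of \cite{CP} is a chain of classical Bellman equations. We use these as approximations and keep only estimates that survive the limit.

\begin{lemma}\label{lem:value}
Given random costs, there is a continuous $\FF^0$-adapted field $u$ with $u_T=\sg$, $|u|+|\px u|\le C$ and $\pxx u\le CI$ that has the following properties. In any setting, for any initial time $t_0$, any $\cF_{t_0}$-measurable initial state and any control,
\begin{equation}\label{gap}
\gap(\alpha):=J(\alpha)-\EE\,u_{t_0}(X_{t_0})\ \ge\ \frac\kappa2\,\EE\int_{t_0}^T\big|\alpha_t-\EE[\alpha_t\mid\cF^0_t,X_t]\big|^2dt .
\end{equation}
Moreover, the gap can be made arbitrarily small by controls adapted to $(X_{t_0},W,W^0)$.
\end{lemma}

\begin{proof}
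\emph{Step 1.} Call the costs \emph{elementary} if there is a grid $0=s_0<\dots<s_n=T$ with the following property. For $t\in[s_j,s_{j+1})$, the function $\ff_t$ is a convex combination of finitely many fixed smooth functions of $C^2$ norm at most $K$, with weights that are Lipschitz functions of $\mathbf y=(W^0_{s_1},\dots,W^0_{s_j})$. The function $\sg$ has the same form with $j=n$.

For such costs, set $\hat u^n=\sg$ and solve backward in $j$, with $\mathbf y$ as a parameter,
\begin{equation}\label{lifted}
\begin{cases}
-\partial_t\hat u^j=\frac12\Delta_y\hat u^j+F\big(x,(\px\hat u^j,\frac12\pxx\hat u^j,\px\partial_y\hat u^j)\big)+\ff&\text{on }[s_j,s_{j+1})\times\TT^d\times\R^{d_0},\\[2pt]
\hat u^j(s_{j+1},x,y;\mathbf y)=\hat u^{j+1}(s_{j+1},x,y;\mathbf y,y).
\end{cases}
\end{equation}
By \eqref{ell}, this is a uniformly parabolic Bellman equation in $(x,y)$. We use the Evans--Krylov theorem in the following form \cite[Section 6.4]{Kry}. A Bellman equation on a strip, with bounded, constant, uniformly elliptic coefficients and free terms bounded in $C^2$, has a unique bounded continuous solution for each bounded Lipschitz terminal datum. Away from the terminal time, its first time derivative and first two space derivatives are bounded and H\"older continuous.

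By the usual verification argument \cite[Chapter IV]{FS}, $\hat u^j$ is the value function of the Markovian control problem with state $(X,W^0)$, and feedback controls updated on a fine time grid are nearly optimal. In particular $\hat u^j$ is Lipschitz in $(x,y,\mathbf y)$, so the recursion can proceed. For a fixed control process, changing the initial point merely translates the trajectory, so the cost is bounded in $C^2$ as a function of that point. Hence $\hat u^j$ is bounded, Lipschitz and semiconcave in $x$, with constants independent of the grid.

For $t\in[s_j,s_{j+1})$, let $u_t(x)$ and $v_t(x)$ be $\hat u^j$ and $\partial_y\hat u^j$ evaluated at $y=W^0_t$ and $\mathbf y=(W^0_{s_1},\dots,W^0_{s_j})$. Let $Y=(\px u,\frac12\pxx u,\px v)$. Apply It\^o's formula on $[s_j,s_{j+1}-\tau]$, let $\tau\downarrow0$ by monotone convergence, and sum over $j$. This gives
\[
\gap(\alpha)=\EE\int_{t_0}^T\Gamma\big(X_t,Y_t(X_t),\alpha_t\big)\,dt .
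\]
Since $\alpha^*(X_t,Y_t(X_t))$ is measurable with respect to $(\cF^0_t,X_t)$, inequality \eqref{gap} follows from \eqref{Gamma}.

\emph{Step 2.} The ball of radius $K$ in $C^2$ is convex and relatively compact in $C(\TT^d)$. A partition of unity on its closure, followed by the standard approximation of progressive processes by cylindrical step processes, gives elementary costs $(\ff^n,\sg^n)$ with
\[
\Delta_n:=\int_0^T\|\ff^n_t-\ff_t\|_\infty dt+\|\sg^n-\sg\|_\infty\to0\quad\text{in }L^2(\Omega).
\]
The corresponding value functions satisfy $\|u^n_t-u^{n'}_t\|_\infty\le\EE[\Delta_n+\Delta_{n'}\mid\cF^0_t]$. By Doob's inequality, they converge to a field $u$ in $L^2(\Omega;C([0,T]\times\TT^d))$. The gaps converge uniformly in $\alpha$, so all the assertions pass to the limit.
\end{proof}

We call $u$ the \emph{value field}. The next proposition is the source of all our regularity.

\begin{prop}\label{prop:reg}
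Let the initial state $\xi$ at time $t_0$ have density $m_0$ and be independent of $W^0$. Suppose $\gap(\alpha)\le\eps^2$, and let $(\rho,c)$ be the $\eps$-mollification of the flow of $\alpha$. Then
\begin{gather}
\EE\int_{t_0}^T|\alpha_t-c_t(X_t+\eps Z)|^2dt\le C\eps^2,\label{reg1}\\
\sup_t\,\EE\int\rho_t\log\rho_t\,dx+\EE\int_{t_0}^T\!\!\int\Big(|\px c_t|^2\rho_t+\frac{|\px\rho_t|^2}{\rho_t}\Big)dx\,dt\le C .\label{reg2}
\end{gather}
\end{prop}

\begin{proof}
Translate the trajectory by $\eps Z$ and keep the same control. As $Z$ is centered and independent, Taylor's formula shows that $J$ increases by at most $C\eps^2$. For $h\in\R^d$ and $w=u_{t_0}$,
\[
\Big|\int\big[w(x+h)+w(x-h)-2w(x)\big]m_0(x)dx\Big|
=\Big|\int\big[w(x+h)-w(x)\big]\big[m_0(x+h)-m_0(x)\big]dx\Big|\le C|h|^2,
\]
by the Lipschitz bound on $u$ and (A3). Since $Z$ is symmetric, $\EE\,u_{t_0}(\xi+\eps Z)$ differs from $\EE\,u_{t_0}(\xi)$ by at most $C\eps^2$. The translated trajectory therefore has gap at most $C\eps^2$. Applying \eqref{gap} to it gives \eqref{reg1}.

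Differentiating \eqref{moll} gives
\[
\rho_t\,\px c_t(x)=\EE\big[(\alpha_t-c_t(x))\otimes\px\eta_\eps(x-X_t)\mid\cF^0_t\big].
\]
By \eqref{kernel} and the Cauchy--Schwarz inequality,
\[
\rho_t|\px c_t(x)|^2\le\eps^{-2}\,\EE\big[|\alpha_t-c_t(x)|^2\eta_\eps(x-X_t)\mid\cF^0_t\big].
\]
After integration in $(\omega,t,x)$, the right side is $\eps^{-2}$ times the left side of \eqref{reg1}. This bounds the term $|\px c|^2\rho$ in \eqref{reg2}.

Write $c=(b,a,\gamma)$. The flow is smooth, so we may apply It\^o's formula to $\int\rho_t\log\rho_t\,dx$. Its local martingale part has a bounded integrand, and its drift is
\[
\int\Big[-\frac{\px\rho\cdot(a\,\px\rho+\rho\dv a)}{2\rho}+b\cdot\px\rho+\frac{|\gamma^\top\px\rho+\rho\dv\gamma|^2}{2\rho}\Big]dx .
\]
Using $a-\gamma\gamma^\top\ge\lambda I$ and Young's inequality, we bound this drift by
\[
-\frac\lambda4\int\frac{|\px\rho|^2}{\rho}\,dx+C\int(1+|\px c|^2)\rho\,dx .
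\]
The entropy is nonnegative on $\TT^d$. Its initial value is at most $\int m_0\log m_0\le C$, by Jensen's inequality and the Sobolev embedding. Taking expectations proves \eqref{reg2}.
\end{proof}

\begin{lemma}\label{lem:lusin}
Let $\rho>0$ and $c:\TT^d\to\bbA$ be $C^1$. There is a function $G\ge0$, depending measurably on $(\rho,c)$, such that
\begin{gather*}
|c(x)-c(x')|\le\dist(x,x')\big(G(x)+G(x')\big)\quad\text{for all }x,x'\in\TT^d,\\
\int G^2\rho\,dx\le C\int\Big(|\px c|^2\rho+\frac{|\px\rho|^2}{\rho}\Big)dx .
\end{gather*}
\end{lemma}

\begin{proof}
The Hardy--Littlewood maximal operator $\mathsf M$ is bounded on $L^2(\TT^d)$, and every $C^1$ function $\psi$ satisfies
\[
|\psi(x)-\psi(x')|\le C\dist(x,x')\big(\mathsf M|\px\psi|(x)+\mathsf M|\px\psi|(x')\big);
\]
see \cite{Haj}. Put $r=\sqrt\rho$ and $M=\mathsf M(|\px(cr)|+|\px r|)$. The identity
\[
r(x)\big(c(x)-c(x')\big)=(cr)(x)-(cr)(x')+c(x')\big(r(x')-r(x)\big)
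\]
and its counterpart with $x$ and $x'$ exchanged yield
\[
\max\{r(x),r(x')\}\,|c(x)-c(x')|\le C\dist(x,x')\big(M(x)+M(x')\big).
\]
So $G=CM/r$ has the first property. The second follows from $\int G^2\rho=C^2\int M^2$.
\end{proof}

\begin{thm}[Stability of nearly optimal controls]\label{thm:stab}
Assume {\rm(A1)--(A3)} and fix random costs. If $\delta>0$ and two controls $\alpha,\alpha'$ in the same setting both have gap at most $\delta$, then
\begin{equation}\label{stab}
\EE\log\Big(1+\frac{\sd(\alpha,\alpha')^2}{\delta}\Big)\le C .
\end{equation}
In particular, $\PP\big(\sd(\alpha,\alpha')>r\sqrt\delta\big)\le C/\log(1+r^2)$ for all $r>0$.
\end{thm}

\begin{proof}
Add an independent fair coin to $\cF_0$. Let $\tilde\alpha$ equal $\alpha$ on heads and $\alpha'$ on tails, so that $\gap(\tilde\alpha)\le\delta$. Put $\eps=\sqrt\delta$, let $(\rho,c)$ be the $\eps$-mollification of the flow of $\tilde\alpha$, and let $G_t$ be given by Lemma \ref{lem:lusin} for $(\rho_t,c_t)$. Define
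\begin{align*}
R_t&:=|\alpha_t-c_t(X_t+\eps Z)|+|\alpha'_t-c_t(X'_t+\eps Z)|,\\
S_t&:=G_t(X_t+\eps Z)+G_t(X'_t+\eps Z).
\end{align*}
Each outcome of the coin has probability $1/2$. Hence Proposition \ref{prop:reg} and Lemma \ref{lem:lusin} give
\begin{equation}\label{RS}
\EE\int_0^TR_t^2\,dt\le C\delta,\qquad \EE\int_0^TS_t^2\,dt\le4\,\EE\int_0^T\!\!\int G_t^2\rho_t\,dx\,dt\le C .
\end{equation}
The two trajectories are translated by the same vector. With $D_t=X_t-X'_t$, we therefore have
\begin{equation}\label{key}
|\alpha_t-\alpha'_t|\le S_t|D_t|+R_t .
\end{equation}

Put $\Theta_t=|\alpha_t-\alpha'_t|/\sqrt{\delta+|D_t|^2}$. By \eqref{key}, $\Theta_t\le S_t+R_t/\sqrt\delta$, and so $\EE\int_0^T\Theta_t^2dt\le C$. The function $\phi(z)=\log(1+|z|^2/\delta)$ satisfies
\[
|\partial\phi(z)|^2+|\partial^2\phi(z)|\le C/(\delta+|z|^2).
\]
Since $\sigma$ is Lipschitz, It\^o's formula shows that $\phi(D_t)$ has drift at most $C(\Theta_t+\Theta_t^2)$ and quadratic variation at most $C\int\Theta_t^2dt$. As $D_0=0$, Doob's inequality gives $\EE\sup_t\phi(D_t)\le C$. Finally, \eqref{key} implies
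\[
1+\frac{\sd(\alpha,\alpha')^2}{\delta}\le\Big(1+\frac{\sup_t|D_t|^2}{\delta}\Big)\Big(1+2\int_0^T\big(S_t^2+R_t^2/\delta\big)dt\Big).
\]
Take logarithms and use \eqref{RS}.
\end{proof}

\begin{cor}\label{cor:opt}
In every setting, Problem A has exactly one optimal control, up to $dt\otimes\PP$-null sets. It is strong, and it is the same function of $(\xi,W,W^0)$ in all settings. Every minimizing sequence converges to it in $L^2(\Omega\times[0,T])$.
\end{cor}

\begin{proof}
Controls are bounded, so \eqref{stab} shows that every minimizing sequence is Cauchy in $L^2(\Omega\times[0,T])$. The cost is continuous for this convergence, so the limit is optimal. Letting $\delta\to0$ in \eqref{stab} gives uniqueness. By Lemma \ref{lem:value}, there is a minimizing sequence of strong controls, and it is minimizing in every setting.
\end{proof}

\subsection*{Comparison with the literature}

Compactness methods \cite{ENJ} give optimal controls in a weak formulation under much more general assumptions. The point of Corollary \ref{cor:opt} is that the control is strong and unique, although the costs are not convex in the state.

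The ingredients have precedents. Approximation by equations with a frozen past is used in \cite{ETZ,Qiu18}. Deriving Sobolev estimates by comparing an optimizer with its translates is the method of regularity via duality; see Brenier \cite{Bre}, Santambrogio \cite{San} and Graber--M\'esz\'aros \cite{GM}. Related weighted estimates arise in the adjoint method of Evans \cite{Eva}. Fisher information bounds for Fokker--Planck equations with square integrable drift appear in \cite{BRS}. The logarithmic functional and the use of maximal functions come from Crippa--De Lellis \cite{CDe}; see Champagnat--Jabin \cite{CJ} for diffusions. Here the bounds on the coefficients and on the density are both deduced from near optimality, and Lemma \ref{lem:lusin} removes any need for pointwise bounds on the density.

\section{Mean field game with controlled common noise}\label{sec:game}

For a $\cP$-valued process $\mu$ and a process $\nu$ of signed measures, write
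\[
B(\mu;\nu):=\EE\Big[\int_0^T\!\!\int f(x,\mu_t)\,\nu_t(dx)\,dt+\int g(x,\mu_T)\,\nu_T(dx)\Big].
\]
Assumption (A5) gives
\[
\cM(\mu,\mu'):=B(\mu;\mu-\mu')-B(\mu';\mu-\mu')\ge0 .
\]
We also write $\ell^\alpha:=\EE\int_0^TL(X_t,\alpha_t)\,dt$.

\begin{thm}\label{thm:game}
Assume {\rm(A1)--(A5)}. For every $T>0$ there is a strong equilibrium, with control $\bar\alpha$, state $\bar X$ and measure flow $m$. Every equilibrium, in any setting, has control $\bar\alpha(\xi,W,W^0)$ and measure flow $m(W^0)$.
\end{thm}

\begin{proof}
\emph{Step 1: a variational inequality.} Use the setting generated by $(\xi,\zeta,W,W^0)$, where $\zeta$ is an independent $\cF_0$-measurable uniform variable. To a control $\alpha$ associate the pair $q^\alpha=(\mu^\alpha,\ell^\alpha)$, where $\mu^\alpha_t=\cL(X_t\mid\cF^0_t)$. We regard it as a point of the Hilbert space
\[
L^2\big(\Omega\times[0,T],\,\PP\otimes(dt+\delta_T);\,H^{-k}(\TT^d)\big)\times\R,\qquad k>d/2 .
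\]
The set of these points is bounded. It is also convex, because $\zeta$ can be split into a choice between two controls and a new uniform variable. Its closure $\cK$ is therefore weakly compact. The elements of $\cK$ are pairs $q=(\mu,\ell)$ with $\mu$ an $\FF^0$-progressive $\cP$-valued process. Define
\[
\Psi(q,q'):=\ell'-\ell+B(\mu;\mu'-\mu),\qquad q,q'\in\cK .
\]
This function is norm continuous by (A4), and it is affine in $q'$. Moreover,
\[
\Psi(q,q')+\Psi(q',q)=-\cM(\mu,\mu')\le0 .
\]

The closed convex sets $\{q\in\cK:\Psi(q',q)\le0\}$, indexed by $q'\in\cK$, have the finite intersection property. Indeed, given $q_1,\dots,q_n$, the matrix $P_{ij}=\Psi(q_i,q_j)$ satisfies $p\cdot Pp\le0$ for every probability vector $p$. By the minimax theorem, some probability vector $p'$ has $Pp'\le0$ componentwise. Then $\sum_jp'_jq_j$ lies in all $n$ sets.

By weak compactness, some $q=(\mu,\ell)$ satisfies $\Psi(q',q)\le0$ for all $q'\in\cK$. Take $q'=q+\theta(q''-q)$, divide by $\theta$, and let $\theta\downarrow0$. We obtain
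\begin{equation}\label{VI}
\Psi(q,q'')\ge0\qquad\text{for all }q''\in\cK .
\end{equation}

\emph{Step 2: existence.} Choose controls $\alpha^n$ with $q^{\alpha^n}\to q$. By \eqref{VI}, for every control $\alpha$,
\[
\lim_nJ(\alpha^n;\mu)=\ell+B(\mu;\mu)\le\ell^\alpha+B(\mu;\mu^\alpha)=J(\alpha;\mu).
\]
So $(\alpha^n)$ is a minimizing sequence for Problem A with the random costs determined by $\mu$. By Corollary \ref{cor:opt}, it converges to the strong optimal control $\bar\alpha$. The states converge too, and hence $\mu^{\bar\alpha}=\lim_n\mu^{\alpha^n}=\mu$. This is a strong equilibrium, and we set $m:=\mu^{\bar\alpha}$.

\emph{Step 3: uniqueness.} Let $(\alpha,\mathbb G,\mu)$ be any equilibrium, and construct $\bar\alpha,\bar X,m$ in its setting. Since $(\xi,W)$ is independent of $\mathcal G_T$, we have $\cL(\bar X_t\mid\mathcal G_t)=m_t$. The inequality $J(\alpha;\mu)\le J(\bar\alpha;\mu)$ then reads $\ell^\alpha-\ell^{\bar\alpha}\le-B(\mu;\mu-m)$. Therefore
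\[
J(\alpha;m)-J(\bar\alpha;m)=\ell^\alpha-\ell^{\bar\alpha}+B(m;\mu-m)\le-\cM(\mu,m)\le0 .
\]
Thus $\alpha$ is optimal for the costs determined by $m$. Corollary \ref{cor:opt} gives $\alpha=\bar\alpha$, and so $\mu=m$.
\end{proof}

\subsection*{Discussion of the Assumptions}

The constraint $a-\gamma\gamma^\top\ge\lambda I$ is convex in $(a,\gamma)$. For large $R$, a basic example is therefore
\[
\bbA=\{|b|\le R,\ \lambda I+\gamma\gamma^\top\le a\le RI\},\qquad L=\tfrac12|b|^2+\tfrac12|a-\bar a|^2+\tfrac12|\gamma-\bar\gamma|^2 .
\]
One may also fix $a$, so that the players choose a drift and their correlation with the common noise. If $\bbA$ fixes both $a$ and $\gamma$, we recover the usual games with drift control.

The linear-quadratic example in \cite{CP} is not a special case of our results. Its data are unbounded, and its idiosyncratic volatility is fixed, so the admissible pairs $(a,\gamma)$ lie on a parabola. Step 1 above uses no convexity of $\bbA$ or $L$. For a nonconvex compact control set it still gives an $\FF^0$-adapted flow $\mu$ that is the limit of the conditional laws along a minimizing sequence for $J(\cdot\,;\mu)$. We do not claim more in that case.

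\subsection*{Comparison with the literature}

Step 1 is Minty's method \cite{Min}, which was applied to deterministic mean field games by Ferreira--Gomes \cite{FG}. Step 3 is the argument of Lasry--Lions. In \cite{CDL}, strong equilibria are obtained from weak ones by a Yamada--Watanabe argument, under the hypothesis that best responses are unique. In our model that hypothesis is a consequence of Theorem \ref{thm:stab}.

\section{The forward-backward system}\label{sec:system}

To pair the two equations of \eqref{sys}, we must integrate $Y$ against $m$. This is not justified by $Y\in L^2$ alone, since $m$ is not known to be square integrable. We show that finite Fisher information is enough. For a Sobolev field and a \emph{smooth} flow $(\rho,c)$, the product rule and an integration by parts give
\begin{equation}\label{product}
\EE\int u_T\rho_T\,dx-\EE\int u_{t_0}\rho_{t_0}\,dx=\EE\int_{t_0}^T\!\!\int(c\cdot Y-\beta)\rho\,dx\,dt .
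\end{equation}

\begin{lemma}\label{lem:energy}
Let $(u,v,\beta)$ be a Sobolev field on $[s,s']$ with $\beta=F(x,Y)+\ff$, and let $(\rho,c)$ be a smooth flow. Then
\[
c_1\,\EE\int_s^{s'}\!\!\int|Y|^2\rho\ \le\ \Big[\EE\int|\px u_t|^2\rho_t\Big]_{t=s}^{t=s'}+C\,\EE\int_s^{s'}\!\!\int\Big(\rho+\frac{|\px\rho|^2+|\px(c\rho)|^2}{\rho}\Big).
\]
The constants $c_1>0$ and $C$ depend only on the data and on the Lipschitz and semiconcavity constants of $u$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\int|\px u|^2\rho\,dx$, first with $u$ mollified in $x$. Write $c=(b,a,\gamma)$, and let $\gamma^l$ be the columns of $\gamma$. After the mollification is removed, the drift is
\[
\int\Big[2\beta\dv(\rho\,\px u)+\rho|\px v|^2-\px|\px u|^2\cdot\big(\tfrac12\dv(a\rho)-b\rho\big)-2\sum_l(\px u\cdot\px v^l)\dv(\gamma^l\rho)\Big]dx .
\]
Put $\Xi=\rho+|\px\rho|+|\px(c\rho)|$. Since $\px u$ is bounded and $|\beta|\le C(1+|Y|)$, this drift is at least
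\begin{equation}\label{drift}
\int\rho\,\big(2\beta\Delta u+|\px v|^2\big)\,dx-C\int(1+|Y|)\,\Xi\,dx .
\end{equation}

Fix $\alpha_0=(b_0,a_0,\gamma_0)\in\bbA$. For a suitable constant $C_0$ we have $\beta\le\alpha_0\cdot Y+C_0$ and $\Delta u\le C_0$. Expanding $(C_0-\Delta u)(\alpha_0\cdot Y+C_0-\beta)\ge0$ gives
\[
2\beta\Delta u\ge\big(a_0\cdot\pxx u+2\gamma_0\cdot\px v\big)\Delta u-C(1+|Y|).
\]
For $\psi\in H^1$ and indices $i,n$, integration by parts gives
\[
\int\rho\,\big(\partial_i\psi\,\partial_{nn}u-\partial_n\psi\,\partial_{in}u\big)\,dx=\int\big(\partial_i\rho\,\partial_n\psi-\partial_n\rho\,\partial_i\psi\big)\partial_nu\,dx .
\]
Use this with $\psi=\partial_ju$ and with $\psi=v^l$. Up to an error of the same form as the last term in \eqref{drift}, the first integral there is at least
\[
\int\rho\sum_n\Big(\px\partial_nu\cdot a_0\,\px\partial_nu+2\,\px\partial_nu\cdot\gamma_0\,\partial_nv+|\partial_nv|^2\Big)dx .
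\]
By \eqref{ell}, this is at least $c_0\int\rho\,(|\pxx u|^2+|\px v|^2)\,dx$. Young's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:hjb}
For any random costs, \eqref{hjb} has exactly one Sobolev solution $(u,v)$, and $u$ is the value field.
\end{prop}

The proof is given in Appendix \ref{app}.

\begin{prop}[Duality]\label{prop:dual}
Let $(u,v)$ be a Sobolev solution of \eqref{hjb}, and let $(m,c)$ be a regular flow starting from $m_0$. Then $\EE\int_0^T\!\int|Y|^2m\,dx\,dt<\infty$, and
\begin{equation}\label{dual}
\cJ(m,c)-\int u_0\,m_0\,dx=\EE\int_0^T\!\!\int\Gamma(x,Y_t,c_t)\,m_t\,dx\,dt .
\end{equation}
\end{prop}

\begin{proof}
Let $(\rho^\eps,c^\eps)$ be the mollifications of the flow. The Cauchy--Schwarz inequality gives $\cI(\rho^\eps,c^\eps)\le\cI(m,c)$. By Lemma \ref{lem:energy}, $\EE\iint|Y|^2\rho^\eps$ is bounded uniformly in $\eps$. By Fatou's lemma, $\EE\iint|Y|^2m$ is finite.

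The function $r^\eps=|\rho^\eps-m|+|c^\eps\rho^\eps-cm|$ tends to zero in $L^1(\Omega\times[0,T]\times\TT^d)$, and it is at most $C(\rho^\eps+m)$. Hence
\[
\EE\iint(1+|Y|)\,r^\eps\le C\Big(\EE\iint(1+|Y|^2)(\rho^\eps+m)\Big)^{1/2}\Big(\EE\iint r^\eps\Big)^{1/2}\longrightarrow0 .
\]
We may therefore pass to the limit in \eqref{product}, obtaining the same identity for $(m,c)$. Substituting \e+\allowbreak\eqref{hjb} gives \eqref{dual}.
\end{proof}

\begin{thm}\label{thm:system}
Assume {\rm(A1)--(A5)}. For every $T>0$, the system \eqref{sys} has exactly one solution $(u,v,m)$ in the sense of Problem B. The process $m$ is the equilibrium flow of Theorem \ref{thm:game}, and
\begin{equation}\label{feedback}
\bar\alpha_t=\alpha^*\big(\bar X_t,Y_t(\bar X_t)\big)\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
\end{thm}

\begin{proof}
\emph{Existence.} Let $(m,c)$ be the flow of $\bar\alpha$. Let $(u,v)$ be the Sobolev solution for the costs determined by $m$. Since $\gap(\bar\alpha)=0$, inequality \eqref{gap} gives $\bar\alpha_t=c_t(\bar X_t)$. Thus $\cJ(m,c)=J(\bar\alpha)=\int u_0m_0\,dx$.

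Proposition \ref{prop:reg} applies to $\bar\alpha$ for every $\eps>0$. By lower semicontinuity of the entropy, $m_t$ has a density almost surely, for each $t$. Consequently $\sqrt{\rho^\eps}\to\sqrt m$ in $L^2(\Omega\times[0,T]\times\TT^d)$. By \eqref{reg2},
\[
\big(\px\rho^\eps,\ \px(c^\eps\rho^\eps)\big)=\sqrt{\rho^\eps}\,U^\eps,\qquad\text{with }U^\eps\text{ bounded in }L^2 .
\]
If $U$ is a weak limit point of $U^\eps$, then $(\px m,\px(cm))=\sqrt m\,U$. So the flow $(m,c)$ is regular. Now \eqref{dual} and \eqref{Gamma} show that $c=\alpha^*(x,Y)$ almost everywhere on $\{m>0\}$. Hence $(u,v,m)$ is a solution, and \eqref{feedback} holds.

\emph{Uniqueness.} Let $(u,v,m)$ be any solution, and put $c=\alpha^*(\cdot,Y)$. Consider Problem A with the costs determined by $m$. By Proposition \ref{prop:hjb}, $u$ is its value field. By \eqref{dual}, $\cJ(m,c)=\int u_0m_0\,dx$.

Let $(\rho^\eps,c^\eps)$ be the mollification of $(m,c)$. The field $c^\eps$ is Lipschitz in $x$, so \eqref{state} has a solution $X^\eps$ with $\alpha^\eps_t=c^\eps_t(X^\eps_t)$ and $X^\eps_0=\xi+\eps Z$. Both $\rho^\eps$ and $\cL(X^\eps_t\mid\cF^0_t)$ solve the same linear forward equation, with smooth coefficients and the same initial datum. They therefore coincide. Indeed, for $k>d/2+1$, apply It\^o's formula to the squared $H^{-k}$ norm of their difference. Since $a-\gamma\gamma^\top\ge\lambda I$, G\aa rding's inequality bounds its drift by a constant multiple of itself, and Gronwall's lemma applies.

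Used from the initial state $\xi$, the control $\alpha^\eps$ has state $X^\eps-\eps Z$. By \eqref{jensen}, for $\eps\le1$,
\[
J(\alpha^\eps)\le\cJ(\rho^\eps,c^\eps)+C\eps\le\int u_0m_0\,dx+C\eps .
\]
By Corollary \ref{cor:opt}, $\alpha^\eps$ converges to the strong optimal control as $\eps\to0$. The conditional law of its state is $\lim_\eps\rho^\eps=m$. So $m$ is an equilibrium flow, and it is determined by Theorem \ref{thm:game}. Proposition \ref{prop:hjb} then determines $(u,v)$.
\end{proof}

\subsection*{Comparison with the literature}

The backward equation in \eqref{sys} is the stochastic HJB equation of Peng \cite{Pen}. For controlled diffusion coefficients, weak and viscosity solutions are studied by Qiu \cite{Qiu17,Qiu18,Qiu26}. The Schauder theory of Li--Tang--Ye \cite{LTY} is applied there to uncontrolled diffusions. We need the derivatives that enter \eqref{feedback}, which is why we prove Proposition \ref{prop:hjb} in our setting. Semiconcavity is also the basic tool in \cite{CSS}.

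Proposition \ref{prop:dual} plays the role of the crossed regularity lemma of Porretta \cite{Por}. Because of it, the duality between the two equations, emphasized in \cite{CP}, does not have to be included in the definition of a solution. We make no claim about classical regularity, about the master equation, or about solutions of the forward equation with infinite Fisher information.

\section{The game with finitely many players}\label{sec:N}

Fix $k>d/2$, on which constants may now depend. For $h\in\{f,g\}$ and all $\mu,\mu'\in\cP$, consider the conditions
\begin{itemize}
\item[(B1)] $\|h(\cdot,\mu)\|_{H^k}\le K$ and $\|h(\cdot,\mu)-h(\cdot,\mu')\|_\infty\le K\|\mu-\mu'\|_{\mathrm{TV}}$;
\item[(B2)] $\|h(\cdot,\mu)-h(\cdot,\mu')\|_{H^k}^2\le K\int(h(x,\mu)-h(x,\mu'))\,(\mu-\mu')(dx)$.
\end{itemize}
Condition (B2) is cocoercivity. Let $\bar\alpha^i=\bar\alpha(\xi^i,W^i,W^0)$ be the copies of the equilibrium control, with states $\bar X^i$.

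\begin{thm}\label{thm:N}
Assume {\rm(A1)--(A5)} and {\rm(B1)}. For $\eps\ge0$, every open-loop $\eps$-Nash equilibrium $(\alpha^1,\dots,\alpha^N)$ of Problem C satisfies
\[
\frac1N\sum_{i=1}^N\EE\log\Big(1+\frac{\sd(\alpha^i,\bar\alpha^i)^2}{\delta_N}\Big)\le C,\qquad \delta_N=\eps+N^{-1/2}.
\]
If {\rm(B2)} also holds, the same bound is valid with $\delta_N=\eps+N^{-1}$. Conversely, $(\bar\alpha^1,\dots,\bar\alpha^N)$ is an open-loop $\eps_N$-Nash equilibrium for some $\eps_N\to0$.
\end{thm}

\begin{proof}
Let $\bar\mu^N$ be the empirical measure of the $\bar X^i$. These states are conditionally independent given $W^0$, with marginals $m_t$. Hence
\begin{equation}\label{lln}
\sup_t\,\EE\|\bar\mu^N_t-m_t\|^2_{H^{-k}}\le C/N .
\end{equation}
A deviation by one player changes $\mu^N$ by at most $2/N$ in total variation. Let each player in turn deviate to $\bar\alpha^i$, and average the Nash inequalities. By (B1),
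\[
\frac1N\sum_i\big(\ell^{\alpha^i}-\ell^{\bar\alpha^i}\big)\le B(\mu^N;\bar\mu^N-\mu^N)+\eps+\frac CN .
\]
Let $e_i=J(\alpha^i;m)-J(\bar\alpha^i;m)\ge0$. This is the gap of $\alpha^i$ for the costs determined by $m$, in the setting $(\FF,\xi^i,W^i,W^0)$. Adding $B(m;\mu^N-\bar\mu^N)$ to both sides gives
\[
\frac1N\sum_ie_i\le\eps+\frac CN-\cM(\mu^N,m)+\big[B(\mu^N;\bar\mu^N-m)-B(m;\bar\mu^N-m)\big].
\]
By \eqref{lln}, the bracket is at most $CN^{-1/2}$ under (B1). Under (B2), it is at most
\[
C\big(\cM(\mu^N,m)/N\big)^{1/2}\le\cM(\mu^N,m)+C/N .
\]
In both cases $\frac1N\sum_ie_i\le C\delta_N$. Apply Theorem \ref{thm:stab} to $\alpha^i$ and $\bar\alpha^i$ with $\delta=e_i+\delta_N$. Then use
\[
\log(1+z/\delta_N)\le\log\big(1+z/(e_i+\delta_N)\big)+e_i/\delta_N,\qquad z\ge0,
\]
and average over $i$.

For the converse, suppose all players except $i$ use their copies of $\bar\alpha$. By \eqref{lln} and the uniform continuity of $f$ and $g$, the cost of player $i$ differs from $J(\alpha^i;m)$ by $o(1)$, uniformly in her control $\alpha^i$. The latter cost is minimized by $\bar\alpha^i$.
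\end{proof}

\begin{rem}
Conditions (A4), (A5), (B1) and (B2) hold when $f$ and $g$ are convolutions of $\mu$ with smooth even kernels having nonnegative Fourier coefficients. Problem C is then a potential game with bounded potential. Its approximate minimizers are $\eps$-Nash equilibria, so these exist for every $\eps>0$. For $\eps\le1/N$, Theorem \ref{thm:N} gives convergence at rate $N^{-1/2}$ in probability.
\end{rem}

\subsection*{Comparison with the literature}

Lacker \cite{Lac} characterizes the limits of open-loop approximate Nash equilibria when the volatilities are not controlled. The rates in \cite{JT} allow controlled common noise and hold in mean square, under displacement monotonicity. Our rates hold in the weaker sense of probability, but need no convexity in the state. Closed-loop equilibria are not addressed here.

\appendix

\section{Solvability of the stochastic HJB equation}\label{app}

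We prove Proposition \ref{prop:hjb}.

\subsection*{Existence}

Let $(u^n,v^n)$ be the solutions for the elementary costs in the proof of Lemma \ref{lem:value}. By It\^o's formula and \eqref{lifted}, they form Sobolev fields on each interval $[s_j,s_{j+1}-\tau]$, with $\beta^n=F(x,Y^n)+\ff^n$. Apply Lemma \ref{lem:energy} on these intervals with $\rho\equiv1$ and $c$ constant.

The map $t\mapsto\int|\px u^n_t|^2dx$ is continuous. Indeed, uniform convergence of uniformly semiconcave functions implies almost everywhere convergence of their gradients. So the boundary terms telescope as $\tau\downarrow0$, and $Y^n$ is bounded in $L^2(\Omega\times[0,T]\times\TT^d)$. Hence $\beta^n$ is bounded in $L^2$, and so is $v^n$, by It\^o's isometry.

Passing to weak limits gives a Sobolev field $(u,v,\beta)$ in which $u$ is the value field. For each $\alpha\in\bbA$, the linear inequality $\beta^n\le\alpha\cdot Y^n+L(x,\alpha)+\ff^n$ is preserved. Therefore
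\[
e:=F(x,Y)+\ff-\beta\ge0\quad\text{a.e.}
\]
It remains to prove that $e=0$.

Let $h=T/n$ and $t_0\in\{0,h,\dots,T-h\}$. Start at time $t_0$ from an independent, uniformly distributed state, and choose a control with gap at most $h^2$. Let $(\rho,c)$ be the $h$-mollification of its flow, so that $\rho_{t_0}=1$. By \eqref{product} and \eqref{jensen},
\[
\EE\int_{t_0}^T\!\!\int e\rho\ \le\ \EE\int_{t_0}^T\!\!\int\big(\Gamma(x,Y,c)+e\big)\rho\ =\ \cJ(\rho,c)-\EE\int u_{t_0}\,dx\ \le\ Ch^2 .
\]
Define $\rho^h$ on $[0,T)$ by using this $\rho$ on $[t_0,t_0+h)$, for each $t_0$. Summing over $t_0$ gives $\EE\iint e\rho^h\le Ch$.

By the entropy bound in \eqref{reg2}, the family $(\rho^h)$ is uniformly integrable on $\Omega\times[0,T]\times\TT^d$. For smooth $\psi$, the forward equation gives $\EE|\int\psi(\rho^h_t-1)\,dx|\le C_\psi\sqrt h$. These two facts imply that $\rho^h\to1$ weakly in $L^1$. Thus
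\[
\EE\iint e\wedge1=\lim_{h\to0}\EE\iint(e\wedge1)\rho^h=0 .
\]

\subsection*{Uniqueness}

The argument is a stochastic form of the maximum principle for semiconcave functions \cite{Lio,Jen}, with the minimum replaced by a soft minimum. Let $(u,v)$ and $(u',v')$ be Sobolev solutions. Constants $C$ may depend on their bounds, but not on the parameters $\eps,\delta,\tau\in(0,1)$.

Put $w=u'-u*\eta_\eps$ and $z=v'-v*\eta_\eps$. These form a Sobolev field with $w_T\ge-C\eps$. Write $\beta_w$ and $Y_w$ for its drift and its triple of derivatives. Since $F$ is concave in $Y$ and Lipschitz in $x$,
\begin{equation}\label{super}
\beta_w\ge P(Y_w)-C\eps,\qquad\text{where }P(Y):=\min_{\alpha\in\bbA}\alpha\cdot Y .
\end{equation}
For $x,y\in\R^d$, define
\[
\theta_t(x)=w_t(x)+\tfrac\delta2|x-y|^2,\qquad \Phi_t(y)=-\tau\log\int_{\R^d}e^{-\theta_t(x)/\tau}dx .
\]
Let $\pi_y$ be the probability density on $\R^d$ proportional to $e^{-\theta_t/\tau}$. Write $\langle\cdot\rangle$ and $\Cov$ for its means and covariances, and $\Var$ for the trace of the covariance. By It\^o's formula,
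\[
d\Phi_t=-\Big(\langle\beta_w\rangle+\frac1{2\tau}\Var z\Big)dt+\langle z\rangle\cdot dW^0_t .
\]
Integration by parts gives
\[
\langle\px\theta\rangle=0,\qquad \tau\langle\pxx\theta\rangle=\Cov(\px\theta,\px\theta),\qquad \tau\langle\px z\rangle=\Cov(\px\theta,z).
\]
Hence, for every $\alpha\in\bbA$,
\[
\tfrac12a\cdot\langle\pxx\theta\rangle+\gamma\cdot\langle\px z\rangle+\frac1{2\tau}\Var z
=\frac1{2\tau}\Big[\Var\big(\sigma(\alpha)\px\theta\big)+\Var\big(\gamma^\top\px\theta+z\big)\Big]\ge0 .
\]
Now $\pxx w=\pxx\theta-\delta I$ and $\langle\px w\rangle=-\delta\langle x-y\rangle$. Since $w$ is bounded,
\[
\pi_y(x)\le C\exp\big((C-\tfrac\delta2|x-y|^2)/\tau\big).
\]
So $|\langle\px w\rangle|\le C\sqrt\delta$ once $\tau$ is small in terms of $\delta$. Combining these facts with \eqref{super} and the Lipschitz continuity of $P$, we see that the drift of $\Phi_t(y)$ is at most
\begin{equation}\label{softdrift}
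C\big(\eps+\sqrt\delta+R^\tau_t(y)\big),\qquad R^\tau_t(y):=\big\langle|Y_w-\langle Y_w\rangle|\big\rangle .
\end{equation}

We claim that $R^\tau\to0$ in $L^1(\Omega\times[0,T]\times\TT^d)$ as $\tau\to0$, with $\eps$ and $\delta$ fixed. Choose a constant $K_1$ with $\pxx\theta\le K_1I$. At a point $x$ where $\theta$ is differentiable, bound $\theta$ above by its tangent paraboloid of opening $K_1$ in the normalizing integral. This gives
\[
\pi_y(x)\le\Big(\frac{K_1}{2\pi\tau}\Big)^{d/2}\exp\Big(-\frac{|\px w(x)+\delta(x-y)|^2}{2K_1\tau}\Big),
\qquad\text{and so}\qquad \int_{\R^d}\pi_y(x)\,dy\le(K_1/\delta)^d .
\]
By periodicity, every $\psi\in L^1(\TT^d)$ therefore satisfies
\begin{equation}\label{avg}
\int_{\TT^d}\langle|\psi|\rangle\,dy\le(K_1/\delta)^d\,\|\psi\|_{L^1}.
\end{equation}
For almost every $y$, the function $\theta_t$ has a unique minimizer. This holds at each point where the Lipschitz function $y\mapsto\min_x\theta_t$ is differentiable. At such $y$, the measure $\pi_y$ concentrates at the minimizer as $\tau\to0$. Thus $\int\langle|\psi-\langle\psi\rangle|\rangle\,dy\to0$ for continuous $\psi$. By \eqref{avg} and density, the same holds for all $\psi\in L^1$. Take $\psi=Y_w$ and use dominated convergence in $(t,\omega)$, again with \eqref{avg}. This proves the claim.

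As $\tau\to0$, the function $\Phi_t(y)$ converges boundedly to $\min_x\theta_t$. This limit is at most $w_t(y)$, and at time $T$ it is at least $-C\eps$. Integrate \eqref{softdrift} over $[t,T]$, condition on $\cF^0_t$, and let $\tau\to0$. We obtain $w_t\ge-C(\eps+\sqrt\delta)$ almost everywhere. Letting $\delta,\eps\to0$ gives $u'\ge u$. By symmetry $u'=u$, and then $v'=v$ by uniqueness of the semimartingale decomposition. \qed

\end{document}
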